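# Quadratic Optimal Transport on the Circle in Fourier Domain: Semidefinite Approximations of Size Polynomial in $M$ and $\log(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared atomic 2-Wasserstein distance is the least quadratic geodesic transport cost between two probability measures on the circle whose first $M$ Fourier coefficients are prescribed. We prove that one semidefinite program, of size polynomial in $M$ and $\log(1/\varepsilon)$, gives this function within $\varepsilon$ for all admissible pairs of coefficient vectors. No separation or nondegeneracy assumption is needed. The construction is probabilistic and its exponents are large. Conversely, for every fixed $M\ge3$ and small $\varepsilon$, the size must be at least a power of $\log(1/\varepsilon)$. This lower bound also holds for the squared chordal cost, whose transport functional is therefore convex and semialgebraic but has no exact semidefinite representation.

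**keywords:** optimal transport, trigonometric moments, Toeplitz matrix, semidefinite representation, sum of squares, gridless method

## 1 Introduction

A convex function is most useful when it can be inserted into a larger convex program. For a measure on the circle known through finitely many Fourier coefficients, Toeplitz matrices make this possible for the positivity constraint and for the total variation norm. Here we address the same question for quadratic optimal transport.

Let $\mathbb T$ be the unit circle of $\mathbb C$, with its geodesic distance $d$, normalized so that the circle has length 1. Let $\mathrm j=\sqrt{-1}$ and $M\ge1$. For a measure $\mu$ on $\mathbb T$, we write $v=\mathcal F\mu$ if
$$
v_m=\int_{\mathbb T}z^{-m}\,\mathrm d\mu(z),\qquad m=-M,\dots,M. \tag{1}
$$
We set $\mathrm a(z)=\mathcal F\delta_z$ and $\mathrm T(v)=(v_{l-k})_{k,l=0}^M$. By Carathéodory's Theorem (see [1, Section 5]), the image under $\mathcal F$ of the probability measures is the set $\mathbb V_1$ of vectors with $v_0=1$ and $\mathrm T(v)\succcurlyeq0$. For a continuous cost $f$ on $\mathbb T^2$ and $v,v'\in\mathbb V_1$, define
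$$
\mathscr T_f(v,v')=\min\Big\{\int f\,\mathrm d\nu\ :\ \nu\ge0\text{ has marginals }\mu,\mu'\text{ with }\mathcal F\mu=v,\ \mathcal F\mu'=v'\Big\}. \tag{2}
$$
The *atomic 2-Wasserstein distance* of Condat [1] is given by $d_{\mathrm a2}^2=\mathscr T_{d^2}$.

By a *semidefinite program of size $r$* we mean a function
$$
\Psi(v,v')=\inf_w\big\{\ell(v,v',w)\ :\ \mathcal A(v,v',w)\succcurlyeq0\big\}, \tag{3}
$$
where $w$ is a real vector, $\ell$ and $\mathcal A$ are affine in all their arguments, and $\mathcal A$ is a real symmetric $r\times r$ matrix. This asks for more than an algorithm that evaluates (2) at a given pair, since $v$ and $v'$ may be unknowns of another problem.

Condat gave exact programs for the signed Radon and 1-Wasserstein analogues of (2). He saw little hope of a finite-dimensional convex program for $d_{\mathrm a2}^2$, and proposed a surrogate for the case where $v'$ is a fixed atom. Elvander, Jakobsson and Karlsson [2] use functionals of the type (2) to interpolate Toeplitz covariance matrices, and compute them on a grid or by a sum-of-squares relaxation. Related functionals occur in moment-constrained transport [3, 4] and in convex relaxations of problems with spherical constraints [5]. The uniform guarantees known to us for grids and sums of squares require a size that is a power of $1/\varepsilon$. Sum-of-squares hierarchies can converge exponentially [6], but under nondegeneracy assumptions and with constants that depend on the instance.

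We show in Theorem 1 that size $(M\log(1/\varepsilon))^{O(1)}$ suffices to approximate $d_{\mathrm a2}^2$ within $\varepsilon$ on the whole of $\mathbb V_1^2$, including where the Toeplitz matrices are singular. We show in Theorem 2 that, for fixed $M\ge3$, a power of $\log(1/\varepsilon)$ is necessary.

By duality, the task is to certify all positive polynomials $F(x)+G(y)-\lambda xy$ with one small family of functions. Each such polynomial has simple certificates on the rectangles of a suitable subdivision. However, these rectangles may be tiny and located anywhere, so the program cannot contain all their indicators. We replace each indicator by that of a large set of copies of the rectangle, chosen from a short list. The main difficulty is to keep the spurious copies in places where the polynomial is large enough to absorb them.

Several ingredients have known origins. Folding a domain onto a smaller one to obtain logarithmic size goes back to Ben-Tal and Nemirovski [7]. It was applied to cyclic polytopes in [8], with an exponent that grows with the dimension. Separating locations by residues modulo primes is standard in sparse Fourier algorithms [9]. Our choice of the copies combines the argument of Cartan's lemma [10] with fractal percolation, as used in [11]. The lower bound is a quantitative form of the local argument of Scheiderer [12] and Fawzi [13], applied to a polynomial of Ahmadi, Dibek and Hall [14].

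The paper is organized as follows. Sections 2 and 3 give the local certificates and the subdivision. Section 4 constructs the sieves that select the copies. Section 5 defines the relaxation and proves its main property. Theorems 1 and 2 are proved in Sections 6 and 7. The letters $C$ and $c$ denote positive absolute constants, whose values may change.

## 2 Certificates on a rectangle

Let $n$ be a sufficiently large integer. We call *transport polynomial* a real polynomial
$$
P(x,y)=F(x)+G(y)-\lambda xy,\qquad \lambda\ge0,\quad \deg F,\deg G\le n,\quad 2^{-n}\le P\le1\ \text{ on }[-1,2]^2. \tag{4}
$$
For intervals $I,J\subset[0,1)$, we set
$$
a(I)=\sup_I|F''|,\qquad b(J)=\sup_J|G''|.
$$
By Markov's inequality, both are at most $n^4$. We also use the complex form of this inequality [15]: a polynomial of degree at most $n$, bounded by 1 on $[0,1]$, has derivative $O(n^2)$ at all complex points within $n^{-2}$ of $[0,1]$.

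For $Q=I\times J$, let $P^Q$ be $P$ composed with the increasing affine maps from $[0,1)$ onto $I$ and $J$. Let $\mathcal P_\Delta$ be the cone of sums of terms $\omega h^2$ of degree at most $\Delta$, where $h$ is a real polynomial and $\omega$ is a product of some of $x,1-x,y,1-y$.

**Remark 1.** We have $\mathcal P_\Delta\mathcal P_{\Delta'}\subset\mathcal P_{\Delta+\Delta'}$. Since $\mathcal P_\Delta$ is a finite-dimensional convex cone, it is stable under integration against a nonnegative weight. By the Markov–Lukács theorem [16, Theorem 1.21.1], it contains the following polynomials.

(a) A sum $h_1(x)+h_2(y)$ of degree at most $\Delta$ that is nonnegative on $[0,1]^2$.

(b) A polynomial of degree less than $\Delta$ that is affine in $x$ and nonnegative on $[0,1]^2$. Indeed, it equals $(1-x)h_0(y)+xh_1(y)$ with $h_0,h_1\ge0$ on $[0,1]$.

(c) A composition $h(\zeta)$, where $h\ge0$ on $[\zeta_0,\zeta_1]$, the polynomial $\zeta=h_1(x)+h_2(y)$ maps $[0,1]^2$ into this interval, and $\deg h\cdot\deg\zeta\le\Delta$. Indeed, (a) applies to $\zeta-\zeta_0$ and $\zeta_1-\zeta$.

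From now on, $\Delta=Cn^2$ with $C$ large enough.

**Proposition 1.** *Let $Q=I\times J$ and $t>0$ satisfy $a(I)|I|^2\le t$ and $b(J)|J|^2\le t$.*

(i) *If $P\ge2t$ at the four corners of $Q$, then $P^Q-t\in\mathcal P_\Delta$.*

(ii) *If $P<2t$ at some corner and $\lambda|I||J|\le t$, then $Cn^2t\pm P^Q\in\mathcal P_\Delta$.*

*Proof:* $P^Q$ is the sum of its bilinear interpolant at the corners and of $h_1(x)+h_2(y)$, with $|h_1|,|h_2|\le t/8$ on $[0,1]$. So (i) follows from Remark 1.

In case (ii), $P^Q$ is positive and its second derivatives are $O(t)$ within $n^{-2}$ of the unit square. Taylor's formula at the given corner, with increments $\pm n^{-2}$, shows that the first derivatives there are $O(n^2t)$. Hence all four corner values are $O(n^2t)$, and the same decomposition applies. □

The next case includes rectangles on which $P$ almost vanishes along a curve.

**Proposition 2.** *Suppose that $a(I)b(J)\le1024\lambda^2$. Cut $I$ and $J$ into $m\ge Cn^2$ equal parts each. Then $P^{Q'}\in\mathcal P_\Delta$ for each of the $m^2$ resulting rectangles $Q'$.*

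*Proof:* If $\lambda=0$, use Remark 1(a). Otherwise, divide $P^{Q'}$ by the modulus of its coefficient of $xy$, and call the result $P=F(x)+G(y)-xy$ again. In these coordinates, $I\times J$ is a square of side $m$, on which $|F''|\le a$ and $|G''|\le b$ with $ab\le1024$. After exchanging the variables and increasing $a$ and $b$ if needed, we have $ab=1024$ and $b\le32$.

Set $\alpha=F''(0)$. Since $m\ge Cn^2$, Markov's inequality gives
$$
|F''(z)-\alpha|\le\frac1{8b}\qquad(z\in\mathbb C,\ |z|\le300). \tag{5}
$$
Moreover, (4) gives $P>0$ and $P\ge2^{-n}n^{-4}|\alpha|$ on $[-300,300]\times[0,1]$.

First suppose that $\alpha\le1/(2b)$, so that $F''\le1/b$ on $[-300,300]$. Set $\phi(s)=P(x+b(s-y),s)$. Then
$$
-\phi''(s)=b^2\big(1/b-F''(x+b(s-y))\big)+\big(b-G''(s)\big),
$$
and the remainder formula for linear interpolation reads
$$
P(x,y)=(1-y)\phi(0)+y\phi(1)-y(1-y)\int_0^1\tau\Big(y\,\phi''(\tau y)+(1-y)\,\phi''\big(1-\tau(1-y)\big)\Big)\mathrm d\tau .
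$$
Remark 1(c) applies to every term, so $P\in\mathcal P_\Delta$.

Now suppose that $\alpha>1/(2b)$, so that the right side of (5) is at most $\alpha/4$. If $F'(x)-y>0$ on $[0,1]^2$, then
$$
P=P(0,y)+x\int_0^1\big(F'(\tau x)-y\big)\mathrm d\tau\in\mathcal P_\Delta .
$$
If $F'(x)-y<0$ on the square, we expand from $x=1$ instead.

Otherwise, $F'(x_0)=y_0$ at some point of the square. For complex $y$ with $|y-y_0|\le3$, the map $z\mapsto z-(F'(z)-y)/\alpha$ is a contraction of the disk $|z-x_0|\le4/\alpha$, whose radius is at most 256. Its fixed point $\gamma(y)$ is holomorphic, is real for real $y$, and satisfies $F'(\gamma(y))=y$. Let $g$ be the Taylor polynomial of $\gamma$ at $y_0$, of degree $k$. Then $|g-\gamma|\le C3^{-k}$ on $[0,1]$, and
$$
P(x,y)=\Big[P(g,y)+(x-g)\big(F'(g)-y\big)\Big]+(x-g)^2\int_0^1(1-\tau)F''\big((1-\tau)g+\tau x\big)\mathrm d\tau ,
$$
where $g=g(y)$. The bracket is at least $\alpha(2^{-n}n^{-4}-C3^{-k})$, which is positive for some $k=O(n)$. Remark 1(b) applies to the bracket and Remark 1(c) to the integrand. All degrees are $O(n^2)$. □

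## 3 Subdivision of the square

A dyadic interval $I=[k2^{-\ell},(k+1)2^{-\ell})\subset[0,1)$ has *level* $\operatorname{lev}I=\ell$ and *index* $k$. Its *ancestors* are the dyadic intervals containing it, including itself. The ancestor of length $2|I|$ is denoted by $I^\uparrow$. We set
$$
s=\lceil5\log_2n\rceil,\qquad t_k=n^44^{-sk},\qquad K_k=256\cdot4^{k/n}. \tag{6}
$$

Fix a transport polynomial $P$. Let $\mathcal I_k$ be the partition of $[0,1)$ into the maximal dyadic intervals with $a(I)|I|^2\le t_k$. Define $\mathcal J_k$ in the same way with $b$. These partitions are trivial for $k=0$. From $k$ to $k+1$ they are refined, and levels increase by at most $s$.

We build a tree, whose root is $[0,1)^2$, at stage 0. A node $Q=I\times J$ of stage $k$ is called

- *high*, if $P\ge2t_k$ at its four corners;
- *balanced*, if it is not high and $a(I)b(J)\le K_k\lambda^2$;
- *active*, otherwise.

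High and balanced nodes are leaves. The children of an active node are the rectangles of $\mathcal I_{k+1}\times\mathcal J_{k+1}$ contained in it. A rectangle that occurs at several stages counts as several nodes.

An active node has $2t_k>2^{-n}$. Hence, for large $n$, all stages and all levels of sides are at most $n$, and $K_k\le1024$. Proposition 1(i) applies to high nodes, and Proposition 2 applies to balanced nodes with $m=2^s$. An active node satisfies
$$
\lambda|I||J|\le\tfrac1{16}\sqrt{a(I)b(J)}\,|I||J|\le t_k/16, \tag{7}
$$
so Proposition 1(ii) applies to it.

**Proposition 3.** *Each stage has $O(n^6)$ active nodes.*

*Proof:* We may assume that $F''$ and $G''$ are nonzero. Write $t=t_k$. Call $I\in\mathcal I_k$ *regular* if $|I|\le1/16$ and $F''$ has no complex zero within $100n|I|$ of $I$. Define regularity in $\mathcal J_k$ using $G''$. There are $O(n^3)$ irregular intervals of level at most $n$.

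If $I$ is regular, then on the points within $9|I|$ of $I$, the polynomial $F''$ has constant sign and varies by a factor at most 2. Since $a(I^\uparrow)|I^\uparrow|^2>t$, we have $|F''||I|^2>t/8$ there.

Let $I\times J$ be active, and let $(x_0,y_0)$ be a corner where $P<2t$. Suppose that $J$ is regular, and set $\phi(\tau)=P(x_0,y_0+\tau|J|)>0$ for $|\tau|\le9$. If $\phi''<-t/8$, then $\phi(9)+\phi(-9)<4t-81t/8<0$, which is impossible. So $\phi''>t/8$. The minimizer $\tau^*$ of $\phi$ on $[-9,9]$ then satisfies $t\tau^{*2}/16<2t$, so it is interior. Thus $J$ is within $6|J|$ of a critical point of $P(x_0,\cdot)$. For given $I$, this leaves $O(n^2)$ choices of a regular $J$. The symmetric statement also holds, so there are $O(n^6)$ active nodes with an irregular side.

If both sides are regular, then by the above and (7), the Hessian of $P^Q$ is at least $(t/16)\mathrm{Id}$ on the disk of radius 9 centered at the corner. The minimizer on this disk is at distance less than 8 from the center, so it is a nondegenerate critical point. By Bézout's theorem, $P$ has at most $n^2$ such points. Each accounts for $O(1)$ rectangles for each of the $O(n^2)$ pairs of levels. □

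In particular, the tree has $O(n^7)$ active nodes and $O(n^{17})$ nodes in all.

## 4 Sieves

Let $N\ge2$ be a power of two and let $p$ be a prime. The *label* of a dyadic interval of level $\ell\in\{1,\dots,N\}$ and index $k$ is $(\ell,k\bmod p)$. The labels of a point are those of the intervals containing it. A *sieve* is a set of labels. An interval of level at most $N$ *survives* a sieve if none of its ancestors has its label in the sieve.

**Proposition 4.** *For every prime $p$, there is a family $\Sigma_p$ of at most $N^C$ sieves with the following property. Let $q$ be a polynomial of degree at most $N$, and let $u\in(0,1)$ be irrational, with $q(u)\ne0$. Then, for all but $O(N^3)$ primes $p$, some $\sigma\in\Sigma_p$ contains no label of $u$ and satisfies*
$$
\sup_I|q|\ge\tfrac12|q(u)|\quad\text{for every interval }I\text{ that survives }\sigma. \tag{8}
$$

*Proof:* We construct a random sieve that succeeds with probability at least $N^{-C}$, and whose law belongs to a fixed list of $N^C$ laws.

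*Step 1: the law.* Let $\rho_1\le\rho_2\le\cdots$ be the distances from $u$ to the complex zeros of $q$, with multiplicity. For $1\le j\le N$, set
$$
\nu_j=\frac1N+\sum_k\min\Big(1,\frac{2^{-j}}{\rho_k}\Big),\qquad \Lambda_j=\sum_{i=j}^N\nu_i,\qquad w_j=\frac{\Lambda_j}{\nu_j}.
$$
Since $\nu_j$ is nonincreasing, $w_j\ge1$ and $w_j\le1+w_{j+1}$. Since $1/w_j\le\log(\Lambda_j/\Lambda_{j+1})$ for $j<N$,
$$
\sum_j1/w_j\le1+\log(\Lambda_1/\Lambda_N)=O(\log N). \tag{9}
$$

Starting from $\{1,\dots,N\}$, cut a block $\beta$ into halves whenever $|\beta|>\min_\beta w_j$. If a block of size $2^e$ is cut, then $w_j<3\cdot2^e$ throughout the preceding block of that size, if there is one. So at most $1+2^{-e}\#\{j:w_j<3\cdot2^e\}$ blocks of size $2^e$ are cut. Summing over $e$ and using (9), the number of cuts is $T=O(\log N)$. There are at most $4^T$ binary trees with $T$ cuts. Hence the final partition belongs to a fixed list of $N^C$ partitions.

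Let $Z_j$ be the size of the final block containing $j$, divided by 400, so that $Z_j\le w_j/400$. Set $Z_{N+1}=0$ and
$$
\theta_j=\min\Big(1,\frac{Z_j}{1+Z_{j+1}}\Big).
$$
The random sieve contains each label of level $j$ independently, with probability $1-\theta_j$. Downward induction on $j$ gives
$$
\sum_{i=j}^N\theta_j\cdots\theta_i\le Z_j. \tag{10}
$$
We have $\theta_N\ge1/400$, and $\theta_j\ge\min(1,Z_j/Z_{j+1})\mathrm e^{-1/Z_{j+1}}$ for $j<N$. Moreover, $\sum_{j\le N}1/Z_j=400(T+1)$. A walk through the binary tree shows that the total variation of $\log_2Z_j$ is at most $4T$. Therefore
$$
\theta_1\cdots\theta_N\ge N^{-C}. \tag{11}
$$

*Step 2: the intervals to remove.* Let $A_j=\{x\in[0,1):2^{-j}<|x-u|<2^{1-j}\}$. For each $j$, we mark some dyadic intervals of levels $i\ge j$ that meet $A_j$, and give them the *weight* $\theta_j\cdots\theta_i$. No interval of level at least $j$ that meets $A_j$ contains $u$.

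If $w_j<200$, we mark the intervals of level $j$ that meet $A_j$. There are at most four, each of weight $\theta_j\le Z_j\le1/2$. By (9), there are $O(\log N)$ such values of $j$.

Now let $w_j\ge200$. For an interval $H$, let $H^+$ be the set of complex points within $|H|$ of $H$, and let $z(H)$ be the number of zeros of $q$ in $H^+$. Call an interval $H$ of level $i\in[j+2,N]$ *heavy* if it meets $A_j$ and
$$
z(H)\ge8\nu_j\,\theta_j\cdots\theta_i.
$$
The zeros counted here satisfy $2^{-j-1}\le\rho_k\le2^{2-j}$. Let $n_j$ be the number of zeros in this range, so that $n_j\le4\nu_j$.

Run through the heavy intervals by decreasing length, and select $H$ if $H^+$ is disjoint from the sets $H^+$ of the intervals already selected. For each selected $H$, mark the intervals of the same level that meet $A_j$ and are within $2|H|$ of $H$. There are at most seven, each of weight at most $z(H)/(8\nu_j)\le1/2$. Every heavy interval is contained in a marked one, and the total weight marked for this $j$ is at most $n_j/\nu_j$.

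The $k$-th zero is counted in $n_j$ for at most four values of $j$, and $\nu_j\ge k/4$ for these. So $\sum_jn_j/\nu_j\le16\sum_k1/k$. Altogether, there are $O(N)$ marks, each of weight at most $1/2$, with total weight $O(\log N)$.

*Step 3: an interval $I$ with no marked ancestor satisfies* (8). This is clear if $u\in I$. Otherwise, define $j$ by $2^{-j}<\sup_{x\in I}|x-u|<2^{1-j}$, and write $r=2^{-j}$. Then $1\le j\le\operatorname{lev}I$, and every ancestor of $I$ meets $A_j$. Hence $w_j\ge200$, and no ancestor of $I$ is heavy for $j$. Let $I_i$ be the ancestor of level $i$.

Let $\zeta$ be a zero of $q$ and $\rho=|\zeta-u|$. Let $m(\zeta)$ be the number of levels $i\in[j+2,\operatorname{lev}I]$ with $\zeta\in I_i^+$. We claim that
$$
\frac1{|I|}\int_I\log\frac{|x-\zeta|}{\rho}\,\mathrm dx\ \ge\ \log\Big(1+\frac r\rho\Big)-20\min\Big(1,\frac r\rho\Big)-m(\zeta). \tag{12}
$$
If $\rho\ge4r$, the integrand is at least $\log(1-2r/\rho)\ge-4r/\rho$, which suffices. If $\rho<4r$, set $\delta=\max(|I|,\operatorname{dist}(\zeta,I))$. The mean of $\log|x-\zeta|$ over $I$ is at least $\log\delta-2$, and $\delta\ge r2^{-m(\zeta)-2}$. Also, $r/\rho\ge(1+r/\rho)/5$. Since $2+\log20<5\le20\min(1,r/\rho)$, the claim follows.

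We sum (12) over the zeros, and use the elementary inequality $\sum_{i\ge0}\min(1,2^{-i}\tau)\le5\log(1+\tau)$ for $\tau\ge0$. This gives
$$
\log\frac{\sup_I|q|}{|q(u)|}\ \ge\ \frac{\Lambda_j-1}5-20\nu_j-\sum_{i=j+2}^{\operatorname{lev}I}z(I_i).
$$
Here $20\nu_j\le\Lambda_j/10$. By (10), the last sum is at most $8\nu_jZ_j\le\Lambda_j/50$. So the right side is at least $-1/5$, which proves (8).

*Step 4: sampling.* Consider an interval of level $i$ marked for $j$. Its ancestors of levels $j,\dots,i$ do not contain $u$. Their labels differ from those of $u$ unless $p$ divides a difference of indices. Over all marks, there are $O(N^2)$ such differences, nonzero and less than $2^N$ in modulus. They exclude $O(N^3)$ primes.

Let $p$ be any other prime. By (11), the sieve contains no label of $u$ with probability at least $N^{-C}$. Conditionally on this event, a marked interval of weight $\omega$ survives with probability at most $\omega$. Failure to survive is an increasing event. By Harris's inequality [17], the conditional probability that no marked interval survives is at least
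$$
\prod(1-\omega)\ge4^{-\sum\omega}\ge N^{-C}.
$$

The event of success depends only on the marked intervals and on the interval of level $N$ containing $u$. So, for given $p$, there are $2^{O(N^2)}$ such events. Draw $N^{C}$ independent sieves from each law of the list, with $C$ large enough. By the union bound, with positive probability each event is realized by one of them. We let $\Sigma_p$ be such a sample. □

## 5 The semidefinite relaxation

Let $N$ be the least power of two with $N\ge2n^2$. For every prime $p\le n^{40}$, we call *features* the following functions of $x$, and the same functions of $y$:

- the residues $\lfloor2^\ell x\rfloor\bmod2^{s+1}p$, for $0\le\ell\le2n$;
- for each $\sigma\in\Sigma_p$, the first level at which a label of $x$ belongs to $\sigma$, or $\infty$ if there is none.

The residue of level $\ell$ determines the labels of levels $\ell-s-1,\dots,\ell$, and the last $s+1$ binary digits up to position $\ell$. There are at most $n^C$ features, each with at most $n^C$ values. An *event* is a subset of $[0,1)^2$ determined by at most 12 features.

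Let $\{\cdot\}$ denote the fractional part. Let $\mathcal U$ be the space of functions on $[0,1)^2$ spanned by
$$
\mathbf 1_E(x,y)\,h\big(\{2^ix\},\{2^jy\}\big),\qquad E\text{ an event},\quad0\le i,j\le2n,\quad\deg h\le\Delta. \tag{13}
$$
Let $\mathcal L_n$ be the set of linear forms $L$ on $\mathcal U$ such that $L(1)=1$ and $L$ is nonnegative on the functions (13) with $h\in\mathcal P_\Delta$. We write $L(E)$ for $L(\mathbf 1_E)$.

**Remark 2.** It suffices to impose nonnegativity for the events that prescribe the values of at most 12 features. For each such event, each $(i,j)$ and each of the 16 weights $\omega$, the condition says that a localizing matrix [18] of size $O(\Delta^2)$ is positive semidefinite. So $\mathcal L_n$ is described by a linear matrix inequality of size $n^C$, which depends only on $n$. It contains integration against every probability measure on $[0,1)^2$.

**Proposition 5.** *$L(P)\ge0$ for every $L\in\mathcal L_n$ and every transport polynomial $P$.*

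*Proof:* We use the tree of Section 3.

*Step 1: the prime.* For each active node $I\times J$ with $I\ne[0,1)$, choose an irrational $u\in I^\uparrow$ with $|F''(u)|\ge2^{-1/(2n)}a(I^\uparrow)>0$. Apply Proposition 4 to $u$ and $(F'')^{2n}$. Do the same for $J$ and $G''$. This excludes $O(n^{13})$ primes.

The sides of all the nodes have $O(n^{18})$ ancestors. We also exclude the $O(n^{37})$ primes for which two distinct ones have the same label. Some prime $p\le n^{40}$ remains, and we fix it. Each side $I$ as above now has a sieve $\sigma_I\in\Sigma_p$, which $I^\uparrow$ survives, such that
$$
a(I')\ge2^{-1/n}a(I^\uparrow)\quad\text{whenever }I'\text{ survives }\sigma_I. \tag{14}
$$
The sides $J$ have sieves with the same property for $b$.

*Step 2: the copies.* A label of level at most $\operatorname{lev}I$ is *wrong for $I$* if it is not the label of an ancestor of $I$. An active node $Q=I\times J$ *forbids* the following labels of $x$:

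- the labels in $\sigma_I$ of level less than $\operatorname{lev}I^\uparrow$;
- the wrong labels of levels $\operatorname{lev}I^\uparrow$ and $\operatorname{lev}I$.

If $I=[0,1)$, it forbids none. Forbidden labels of $y$ are defined in the same way from $J$. Every forbidden label is wrong. Let $S_Q$ be the set of points with no forbidden label. It is a union of translates of $Q$, and contains $Q$.

For the root, set $U_Q=[0,1)^2$. For a node $Q=I\times J$ with parent $\hat Q=\hat I\times\hat J$, let $U_Q$ be the set of points of $S_{\hat Q}$ such that
$$
\text{no label of }x\text{ of level in }[\operatorname{lev}\hat I,\operatorname{lev}I]\text{ is wrong for }I, \tag{15}
$$
and likewise for $y$ and $J$. On $S_{\hat Q}$, the label of level $\operatorname{lev}\hat I$ is already that of $\hat I$. So (15) says that the subsequent binary digits of $x$, up to position $\operatorname{lev}I$, are those of $I$. Consequently, the sets $U_Q$ of the children of $\hat Q$ partition $S_{\hat Q}$.

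Each of $S_Q$ and $U_Q$ is determined by two sieve features and by the two residues of levels $\operatorname{lev}I$ and $\operatorname{lev}J$. Together, they involve at most six features.

Define the periodic function $P_Q(x,y)=P^Q(\{x/|I|\},\{y/|J|\})$. On $U_Q$, we have $P_{\hat Q}=P_Q$. Telescoping along the tree gives the identity
$$
P=\sum_{Q\text{ leaf}}\mathbf 1_{U_Q}P_Q+\sum_{Q\text{ active}}\big(\mathbf 1_{U_Q}-\mathbf 1_{S_Q}\big)P_Q \tag{16}
$$
in $\mathcal U$. Define the nonnegative numbers
$$
h_k=\sum_{Q\text{ high, of stage }k}L(U_Q),\qquad e_k=\sum_{Q\text{ active, of stage }k}L(U_Q\,\triangle\,S_Q).
$$
We apply $L$ to (16). For a balanced leaf, we split $U_Q$ according to the next $s$ digits of $x$ and $y$, which requires two more features. By Proposition 2, its term is nonnegative. Proposition 1 bounds the other terms, and gives
$$
L(P)\ge\sum_kt_kh_k-Cn^2\sum_kt_ke_k. \tag{17}
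$$

*Step 3: exclusion.* Let $Q=I\times J$ be active, of stage $k$. Say that $Q$ *excludes* a node $Q'=I'\times J'$ if an ancestor of $I'$ has a label that $Q$ forbids for $x$, or an ancestor of $J'$ has a label that $Q$ forbids for $y$. We claim that $Q$ excludes every other node of stage $k$, and every balanced leaf of an earlier stage.

Let $Q'$ be a node of stage $k'\le k$ that is not excluded. If $I=[0,1)$, then $I'=I$. Otherwise, there are two cases. If $|I'|\le|I^\uparrow|$, then $I'$ is $I^\uparrow$ or $I$, because labels are distinct by Step 1 and $\mathcal I_k$ refines $\mathcal I_{k'}$. If $|I'|>|I^\uparrow|$, then $I'$ survives $\sigma_I$ and (14) applies. Since $a(I^\uparrow)|I^\uparrow|^2>t_k$, in all cases
$$
a(I')\ge2^{-1/n}a(I),\qquad\text{and}\qquad I'=I\ \text{ or }\ a(I')|I'|^2>t_k .
$$
The same holds for $J'$. If $k'=k$, this forces $Q'=Q$. If $k'<k$, then
$$
a(I')b(J')>4^{-1/n}K_k\lambda^2\ge K_{k'}\lambda^2,
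$$
so $Q'$ is not balanced. This proves the claim.

*Step 4: the spurious copies.* Let $Q=I\times J$ be active, of stage $k$. A *ghost* of $Q$ is a set $E\subset S_Q$, determined by at most six features, on which the label of $x$ of some fixed level is wrong for $I$, or the label of $y$ of some fixed level is wrong for $J$. We claim that
$$
L(E)\le\sum_{k'<k}(h_{k'}+e_{k'}). \tag{18}
$$

Let $Q'=I'\times J'$ be a node and $1\le\ell\le\operatorname{lev}I'$. By (15), the path from the root to $Q'$ contains a node $Q^\circ$ such that, on $U_{Q^\circ}$, the label of $x$ of level $\ell$ is that of the ancestor of $I'$. The same holds for $y$. Hence, if $Q'$ is excluded by $Q$, or if $Q'=Q$, this path contains a node with $E\cap U_{Q^\circ}=\varnothing$.

For every active node $Q'$, we have
$$
L(E\cap U_{Q'})\le L(U_{Q'}\setminus S_{Q'})+L(E\cap S_{Q'})=L(U_{Q'}\setminus S_{Q'})+\sum_{Q''\text{ child of }Q'}L(E\cap U_{Q''}).
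$$
The inequality is valid because it holds pointwise for the indicators and involves at most 12 features. We iterate it from the root, and stop on a branch as soon as the intersection with $E$ is empty. By Step 3, every branch leading to stage $k$, or to an earlier balanced leaf, stops in this way. Only high and active nodes of earlier stages contribute, which proves (18).

*Step 5: summation.* Let $Q$ be active, of stage $k\ge1$. Split $S_Q\setminus U_Q$ according to the first variable, and then the first level, at which a condition defining $U_Q$ fails. This gives at most $2n$ ghosts of $Q$.

Split $U_Q\setminus S_Q$ in the same way, using the conditions defining $S_Q$. By (15), the failing level is less than the level of the corresponding side of $\hat Q$. So we obtain at most $2n$ ghosts of $\hat Q$. By (18) and Proposition 3,
$$
e_k\le Cn^7\sum_{k'<k}(h_{k'}+e_{k'}).
$$
This also holds for $k=0$, since $e_0=0$.

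Set $X=\sum_kt_ke_k$ and $Y=\sum_kt_kh_k$. Since $t_{k+1}/t_k\le n^{-10}$, we get $X\le Cn^{-3}(X+Y)$, hence $X\le Cn^{-3}Y$. By (17), $L(P)\ge(1-C/n)Y\ge0$. □

## 6 Optimal transport in Fourier domain

To obtain an error bound that holds up to the boundary of $\mathbb V_1$, we need to correct small errors in the Fourier coefficients. Let $d_{\mathscr W1}$ denote the 1-Wasserstein distance.

**Proposition 6.** *Let $0<\delta\le1/2$ and $0<\eta\le\delta^{CM}$, with $C$ large enough. Let $v\in\mathbb V_1$, and let $\mu$ be a probability measure with $\|\mathcal F\mu-v\|_\infty\le\eta$. Then there is a probability measure $\tilde\mu$ with $\mathcal F\tilde\mu=v$ and $d_{\mathscr W1}(\mu,\tilde\mu)=O(\delta)$.*

*Proof:* Let $\lambda_0$ be the smallest eigenvalue of $\mathrm T(v)$. If $\delta\lambda_0\ge M\eta$, then
$$
\mathrm T\big(v-(1-\delta)\mathcal F\mu\big)=\delta\,\mathrm T(v)+(1-\delta)\,\mathrm T(v-\mathcal F\mu)\succcurlyeq0.
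$$
So $v-(1-\delta)\mathcal F\mu=\mathcal F\mu_1$ for a positive measure $\mu_1$ of mass $\delta$. We take $\tilde\mu=(1-\delta)\mu+\mu_1$.

Otherwise, let $\tilde\mu$ be any probability measure with $\mathcal F\tilde\mu=v$. The singular matrix $\mathrm T(v)-\lambda_0\mathrm{Id}$ has a positive dec-omposition into $K\le M$ atoms $z_k\in\mathbb T$. Let $H(z)=\prod_k(z-z_k)$, whose coefficients have $\ell^1$ norm at most $2^M$. Then
$$
\int|H|^2\mathrm d\tilde\mu\le4^M\lambda_0,\qquad\int|H|^2\mathrm d\mu\le4^M(\lambda_0+\eta).
$$
For $1\le m\le1/\delta$, Newton interpolation gives
$$
z^m=\sum_{k<K}c_k\prod_{i\le k}(z-z_i)+c_K(z)H(z).
$$
On $\mathbb T$, the divided differences satisfy $|c_k|\le\binom mk\le\delta^{-k}$. Since $\lambda_0<M\eta/\delta$, it follows that
$$
\Big|\int z^m\,\mathrm d(\mu-\tilde\mu)\Big|\le(2/\delta)^M\big(M\eta+2\sqrt{\lambda_0+\eta}\big)\le\delta^2 .
$$
By Jackson's theorem, a 1-Lipschitz function of mean zero is within $O(\delta)$ of a trigonometric polynomial of degree at most $1/\delta$, with coefficients $O(1)$. Kantorovich duality gives the result. □

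**Theorem 1.** *For every $M\ge1$ and $0<\varepsilon\le1/4$, there is a semidefinite program $\Psi$ of size at most $(M\log_2(1/\varepsilon))^C$ such that*
$$
d_{\mathrm a2}(v,v')^2-\varepsilon\le\Psi(v,v')\le d_{\mathrm a2}(v,v')^2\qquad\text{for all }v,v'\in\mathbb V_1. \tag{19}
$$

*Proof:* Set $\delta=c\varepsilon$, and choose $\eta=\delta^{O(M)}$ so that Proposition 6 applies with $3\eta$. Let $g_m$ be the Taylor polynomial of degree $n$ of $\mathrm e^{-\mathrm j4\pi mx}$ at 0. We can choose $n=O(M\log(1/\varepsilon))$ so that $2^{-n}\le\eta/40$ and the Taylor error is at most $\eta$ on $[-1,2]$ for $1\le m\le M$. Define
$$
\Psi(v,v')=\inf\Big\{4L\big((x-y)^2\big)\ :\ L\in\mathcal L_n,\ |L(g_m(x))-v_m|\le\eta,\ |L(g_m(y))-v'_m|\le\eta,\ 1\le m\le M\Big\}. \tag{20}
$$
By Remark 2, this program has the stated size.

For $z=\mathrm e^{\mathrm j4\pi x}$ and $z'=\mathrm e^{\mathrm j4\pi y}$, we have $d(z,z')\le2|x-y|$. Every pair $(z,z')$ has a representative $(x,y)\in[0,1)^2$ with equality, and it can be chosen measurably. Lifting an optimal plan in this way gives a feasible $L$, which proves the upper bound in (19).

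Conversely, let $L$ be feasible in (20). Define
$$
\xi=\Big(\big(L(g_m(x))\big)_m,\ \big(L(g_m(y))\big)_m,\ 4L\big((x-y)^2\big)\Big)\in\mathbb C^{2M}\times\mathbb R .
$$
Let $\mathcal E$ be the epigraph of $d_{\mathrm a2}^2$ in these coordinates. It is closed and convex. Consider an affine function
$$
\varphi(w,w',\tau)=\operatorname{Re}\sum_m(\alpha_mw_m+\alpha'_mw'_m)+\beta\tau+\gamma,\qquad\sum_m(|\alpha_m|+|\alpha'_m|)+|\beta|=1,
$$
with $\inf_{\mathcal E}\varphi=0$. Then $\beta\ge0$ and $|\gamma|\le1$. The polynomial
$$
P_0(x,y)=\varphi\big((g_m(x))_m,(g_m(y))_m,4(x-y)^2\big)
$$
lies between $-\eta$ and $37$ on $[-1,2]^2$. So $(P_0+2\eta)/40$ is a transport polynomial, and Proposition 5 gives $\varphi(\xi)=L(P_0)\ge-2\eta$.

By separation, $\xi$ is within $2\eta$ of $\mathcal E$ in the maximum norm. Hence there is a plan of cost at most $4L((x-y)^2)+2\eta$, whose marginals have Fourier coefficients within $3\eta$ of $v$ and $v'$. We correct both marginals by Proposition 6 and glue the plans. Since $d^2$ is 1-Lipschitz in each variable, the cost increases by $O(\delta)$. For $c$ small, this proves the lower bound in (19). □

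**Corollary 1.** *Let $v^1,\dots,v^K\in\mathbb V_1$, and let $\omega_1,\dots,\omega_K$ be nonnegative weights with sum 1. The barycenter problem $\min_{v\in\mathbb V_1}\sum_k\omega_kd_{\mathrm a2}(v,v^k)^2$ is solved within $\varepsilon$ in value by a semidefinite program of size $K(M\log_2(1/\varepsilon))^C$.*

*Proof:* Replace each term by (20), and impose $v_0=1$ and $\mathrm T(v)\succcurlyeq0$. □

## 7 Lower bound on the size

**Theorem 2.** *Let $M\ge3$, and let $f$ be either $d(z,z')^2$ or $|z-z'|^2$. For $0<\varepsilon\le\varepsilon_0(M)$, every semidefinite program $\Psi$ with $|\Psi-\mathscr T_f|\le\varepsilon$ on $\mathbb V_1^2$ has size at least $(\log(1/\varepsilon))^c$. In particular, no semidefinite program equals $\mathscr T_f$ on $\mathbb V_1^2$.*

*Proof:* We parameterize $\mathbb T$ by $z(x)=(1+\mathrm jx)/(1-\mathrm jx)$, with $x\in\mathbb R\cup\{\infty\}$. The real trigonometric polynomials of degree at most 3 are then the functions $h(x)/(1+x^2)^3$ with $\deg h\le6$. The function $\kappa(x_1,x_2)=f(z(x_1),z(x_2))$ is bounded. On a small fixed square $\Omega$ centered at 0, its Taylor series converges geometrically and $\partial_1\partial_2\kappa\le-c$.

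*Step 1: test functions.* By [14, Theorem 3.2], the polynomial
$$
17\tau_1^6-20\tau_1^4+7\tau_1^2+18\tau_1+18\tau_2^4-19\tau_2^2-19\tau_2+21-20\tau_1\tau_2
$$
is nonnegative and is not a sum of squares. The cone of sums of squares of bounded degree is closed. So, after dividing by 20 and adding a small multiple of $1+\tau_1^6+\tau_2^6$, we obtain a sextic
$$
S(\tau)=S_1(\tau_1)+S_2(\tau_2)-\tau_1\tau_2\ge c(1+|\tau|^6)
$$
that is not a sum of squares. Polynomials of degree at most 6 in each variable are determined by their values on $\mathcal G=\{0,\dots,6\}^2$. Hence:

(∗) On $\mathcal G$, the polynomial $S$ is at positive distance from the sums of squares of polynomials of degree at most 3 in each variable.

Let $u\in\frac12\Omega$ and $\beta=-\partial_1\partial_2\kappa(u)$. Choose uniformly bounded trigonometric polynomials $g_1,g_2$ of degree 1 such that, on $\Omega$,
$$
\kappa(x)-g_1(x_1)-g_2(x_2)=-\beta(x_1-u_1)(x_2-u_2)+O(|x-u|^3).
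$$
For $\delta>0$, set $\tau=(x-u)/\delta$ and
$$
P(x)=\kappa(x)-g_1(x_1)-g_2(x_2)+\beta\delta^2\sum_{i=1}^2\Big(\frac{1+u_i^2}{1+x_i^2}\Big)^3S_i(\tau_i).
$$
Then
$$
P(x)=\delta^2\Big(\beta S(\tau)+O(|x-u|)(1+|\tau|^6)\Big)\qquad\text{on }\Omega. \tag{21}
$$
So $P\ge0$ when $|x-u|\le c$. Elsewhere, one term of the sum contributes at least $c\delta^{-4}$, and all the other terms are bounded below. Thus, for $\delta\le c$, we have $0\le P\le C\delta^{-4}$ on $\mathbb T^2$.

*Step 2: factorization.* In (3), impose $v_0=v'_0=1$, introduce a real variable $t$, and append the blocks $\mathrm T(v)$ and $\mathrm T(v')$ in real form, $t-\ell(v,v',w)$, and $1$. We obtain an affine matrix $\mathcal B(v,v',t,w)$, whose size $r$ exceeds that of $\Psi$ by $O(M)$. After removing redundant directions, $w$ has at most $r^2$ entries.

Let $\tilde\kappa$ be a Taylor polynomial of $\kappa$, of degree $O(\log(1/\varepsilon))$, with error at most $\varepsilon$ on $\Omega$. For $x\in\Omega$, the point
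$$
\big(\mathrm a(z(x_1)),\ \mathrm a(z(x_2)),\ \tilde\kappa(x)+3\varepsilon\big)
$$
admits some $w$ with $\mathcal B\succcurlyeq0$. Take the one of least norm, and let $W(x)$ be the positive semidefinite square root of the resulting matrix.

The difference $P-\kappa$ is a sum of two univariate trigonometric polynomials of degree at most 3. So its integral against a plan is an affine function $\varphi(v,v')$ of the marginal coefficients. As $P\ge0$, the function $\varphi+t+\varepsilon$ is nonnegative on $\{\mathcal B\succcurlyeq0\}$. By semidefinite duality in the smallest face containing these matrices [19], it coincides there with $\operatorname{tr}(A\mathcal B)$ for some $A\succcurlyeq0$. Write $A=\sum_{i\le r}a_ia_i^{\mathrm T}$ and $\Phi=(a_i^{\mathrm T}W)_{i\le r}$. Then
$$
\big||\Phi(x)|^2-P(x)\big|\le5\varepsilon\qquad\text{on }\Omega. \tag{22}
$$

Equip the space of bounded functions of the form $a^{\mathrm T}W:\Omega\to\mathbb R^r$ with the supremum norm. It has an Auerbach basis, that is, a basis of unit vectors whose coordinate forms have norm 1. Let $\psi$ range over the at most $r^2$ scalar components of this basis. These functions are bounded by 1 and do not depend on $u$ or $\delta$. By (22), each component of $\Phi$ is a combination of at most $r$ of them, with coefficients $O(\delta^{-2})$.

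*Step 3: regularity.* Restrict a function $\psi$ to a line parallel to an axis. Call a point *exceptional* unless $\psi$ is $C^5$ near it, with $\operatorname{sign}\psi^{(5)}$ constant. Since $\psi$ is semialgebraic, the exceptional set is finite. It is defined by a first-order formula with a bounded number of quantifier blocks, $r^{O(1)}$ variables and polynomials, and degrees $O(M+\log(1/\varepsilon))$. By the bounds for quantifier elimination [20, Theorem 14.16], it has at most
$$
\Gamma=(\log(1/\varepsilon))^{r^C}
$$
points.

If there is no exceptional point or endpoint within $h$ of a point $x_0$ of the line, then $|\psi^{(4)}(x_0)|\le Ch^{-4}$. Indeed, $\psi^{(4)}$ is monotone, so on one side of $x_0$ it keeps its sign and at least its modulus. On the other hand, a fourth difference of $\psi$ is at most 16.

Take $h=c/(r^2\Gamma)$ and $\delta=c_1h^4/r^2$, with $c_1$ small. Choose $u$ uniformly in $\frac12\Omega$. By the union bound, for some $u$ no function $\psi$ has an exceptional point within $h$ of any of the 14 row and column segments of $u+\delta\mathcal G$, on the line of that segment. All fourth differences along rows and columns are then $O((\delta/h)^4)$. Hence, on $u+\delta\mathcal G$, each $\psi$ is within $O((\delta/h)^4)$ of a polynomial of degree at most 3 in each variable.

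*Step 4: conclusion.* On this grid, $\Phi/\delta$ is within $O(r^2\delta/h^4)=O(c_1)$ of a vector of such polynomials. If $\varepsilon\le\delta^3$, then (21) and (22) give $|\Phi/\delta|^2=\beta S+O(\delta)$ there. For $c_1$ small, this contradicts (∗). Therefore $\varepsilon>\delta^3$, which yields
$$
\log(1/\varepsilon)\le r^C\log\log(1/\varepsilon).
$$
The theorem follows. □

**Remark 3.** For the geodesic cost, an exact program is already ruled out because $d^2$ is not semialgebraic, so the content of Theorem 2 is the rate. For the chordal cost, $\mathscr T_f$ is semialgebraic. There, Theorem 2 shows that for $M\ge3$ no fixed order of a sum-of-squares hierarchy, nor any other semidefinite lifting, is exact for all pairs.

**Remark 4.** The features cannot be replaced by a moderate increase of the degree. For small $\delta$, the function $c\delta^6S\big((x-\frac12)/\delta,(y-\frac12)/\delta\big)$ is a transport polynomial with $n=O(\log(1/\delta))$. Suppose that it belongs to $\mathcal P_D$. Near the center of the square, it then equals $|\Phi|^2$, where $\Phi$ has fourth derivatives $O(D^8)$ by Markov's inequality. Applying (∗) to $\Phi/\delta^3$ gives $D^8\delta\ge c$. So the usual hierarchy on the square needs a degree exponential in $n$ to prove the conclusion of Proposition 5.

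## 8 Conclusion

For every fixed $M\ge3$, the least size of a semidefinite program that approximates the squared atomic 2-Wasserstein distance within $\varepsilon$ lies between two powers of $\log(1/\varepsilon)$. The upper bound is also polynomial in $M$, and the program can be used with both arguments unknown. The construction establishes the order of complexity and is not intended as a numerical method: its exponents are large, and its sieves come from random sampling. Finding the optimal exponent, explicit sieves, and a corresponding upper bound for the chordal cost remain open.
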